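# Support Monotonicity in Approval-Based Apportionment

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under the D'Hondt method, additional votes never cost a party a seat. We study how much of this guarantee survives when voters may approve several parties. *Support monotonicity* demands that when a voter adds some parties to her ballot, none of them loses a seat. We show that this axiom rules out minority representation altogether. For every committee size and every $\varepsilon>0$, every resolute support monotonic rule has an election, with sufficiently many voters and parties, in which a $(1/2-\varepsilon)$-fraction of the voters approve a common party and none of them is represented. The constant $1/2$ is optimal, and winner-take-all approval voting attains it. The axiom remains incompatible with extended justified representation (EJR) if voters may add only parties that already hold seats. In contrast, monotonicity for one added party is attainable: we construct a polynomial-time rule that has this property, satisfies EJR, and generalizes the D'Hondt method. These results answer, for party-approval elections, a question of Brill, Gölz, Peters, Schmidt-Kraepelin, and Wilker.

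## 1 Introduction

An electoral system for a legislature has to meet two basic expectations. Groups of voters should be represented in proportion to their size, and supporting a party should never harm it. When each voter chooses a single party, the D'Hondt method meets both. It gives every party its lower quota, and a party's seat count responds in the right direction to its own votes and to those of its rivals (Balinski and Young, 1982).

In *party-approval elections*, each voter may approve any number of parties. Brill et al. (2024) showed that the first expectation carries over to this setting in a strong form. Core-stable committees always exist, and extended justified representation (EJR) can be combined with committee monotonicity. They closed by asking whether the setting admits further combinations of axioms that are out of reach for elections over individual candidates. The example they named was strong representation together with support monotonicity.

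This paper takes up that question. Approval ballots allow a voter to extend her support to one more party or to several, and the answer depends sharply on which change the rule must respect. For one party, EJR and an exact generalization of D'Hondt remain available. For arbitrary sets of parties, no rule can promise a single seat to groups of 49% of the voters, however large the legislature.

### 1.1 Related Work

Sánchez-Fernández and Fisteus (2019) introduced support monotonicity for approval-based multiwinner elections; see also Lackner and Skowron (2023). They showed that Proportional Approval Voting combines EJR with several versions of the axiom. They left open whether EJR is compatible with the version in which an existing voter adds a set of winners to her ballot.

For party-approval elections, Mora and Oliver (2015) and Camps et al. (2019) considered monotonicity for a single party. They found that the methods of Phragmén and of Eneström and Phragmén violate it. Delemazure et al. (2023) proved that weak representation requirements conflict with strategyproofness for anonymous rules. Strategyproofness concerns the utility of a voter, whereas our axioms concern the seats of a party. Gölz and Yaghoubizade (2026) showed that EJR coincides with the axioms EJR+ and FJR in this setting, so our EJR rule satisfies those as well.

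When seats are divisible, Nash portioning fails monotonicity (Brandl et al., 2021). The majoritarian portioning method of Speroni di Fenizio and Gewurz (2019) satisfies it; Aziz et al. (2025) study this method as the maximum payment rule. Our positive results build on it. The difficulty lies in rounding to exactly $k$ seats, which can destroy monotonicity.

Our main impossibility proof bounds a party's seats by passing to a subpopulation in which the party is symmetric to many others. Immorlica et al. (2008) used this kind of argument for cross-monotonic cost sharing.

### 1.2 Relation to Other Settings

Party-approval elections embed into candidate-approval elections by replacing each party with many clones. Within this subdomain, a voter cannot approve only the elected clones of a party. The axiom of Sánchez-Fernández and Fisteus therefore has to be translated, and there are two natural ways to do so. The voter may be allowed to add arbitrary parties, or only parties that hold a seat. We treat both. Since both let her approve unelected clones, our results do not settle the original question for candidate-approval elections.

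### 1.3 Contributions

All rules in this paper are resolute. We assume no anonymity, neutrality, efficiency, or committee monotonicity.

First, we determine the threshold above which a support monotonic rule can guarantee a cohesive group any representation, when the numbers of voters and parties are unrestricted. For every committee size, it is one half of the electorate (Theorem 3.1 and Proposition 3.1). The same threshold applies if we instead require that a party never loses a seat when a voter who does not approve it abstains.

Second, we show that EJR is incompatible even with the version of support monotonicity that only allows adding parties with seats (Theorem 3.2).

Third, we construct a polynomial-time rule that satisfies EJR, is monotonic when a single party is added, and coincides with D'Hondt on party-choice elections (Theorem 4.1). We do not obtain committee monotonicity for this rule. A second rule has both monotonicity properties and satisfies EJR up to $1+\ln(n/|S|)$ seats for a group $S$ of the $n$ voters (Theorem 4.2).

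## 2 The Model

We follow the notation of Brill et al. (2024) and write $[t]=\{1,\dots,t\}$. A *party-approval election* $(N,P,A,k)$ consists of voters $N=[n]$, a finite set $P$ of $m$ parties, a list $A=(A_1,\dots,A_n)$ of nonempty ballots $A_i\subseteq P$, and a committee size $k\ge 1$. It is a *party-choice election* if all ballots are singletons. The *supporters* of party $p$ are $N_p=\{i\in N: p\in A_i\}$.

A *committee* is a function $W:P\to\mathbb{N}_0$ with $\sum_p W(p)=k$. Voter $i$ has utility $u_i(W)=\sum_{p\in A_i}W(p)$. A *rule* $f$ returns one committee for every election. We write $f(A)$ when $P$ and $k$ are clear.

A nonempty group $S\subseteq N$ is *cohesive* if its members approve a common party. Its *quota* is $q(S)=\lfloor k|S|/n\rfloor$. The following axiom is the party-approval form of a definition by Aziz et al. (2017).

**Definition 2.1.** A committee $W$ provides *extended justified representation (EJR)* if every cohesive group $S$ contains a voter $i$ with $u_i(W)\ge q(S)$. A rule satisfies EJR if its committees always provide it.

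**Definition 2.2.** A rule $f$ is *support monotonic* if the following holds for every election, every voter $i$, and every set $G\subseteq P\setminus A_i$. If $A'$ results from replacing $A_i$ by $A_i\cup G$, then
$$f(A')(p)\ge f(A)(p)\qquad\text{for all }p\in G.$$
The rule is *support monotonic for winners* if this holds whenever every party in $G$ has a seat in $f(A)$. It is *party monotonic* if this holds whenever $|G|=1$.

**Definition 2.3.** A rule is *abstention monotonic* if deleting a ballot that does not contain $p$ never decreases the number of seats of $p$.

On party-choice elections, D'Hondt with a fixed tie-breaking order is abstention monotonic. Finally, a rule is *committee monotonic* if increasing $k$ never decreases the number of seats of any party.

## 3 Support Monotonicity Rules Out Minority Representation

Support monotonicity is easy to satisfy on its own. The *winner-take-all rule* gives all $k$ seats to a party with the most supporters, breaking ties by a fixed order.

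**Proposition 3.1.** *The winner-take-all rule is support monotonic and abstention monotonic. Under this rule, every cohesive group of more than $n/2$ voters contains a voter with utility $k$.*

*Proof.* Only the winner has seats to lose. If a voter adds a set containing the winner, the winner gains one supporter and no party gains more. If a ballot without the winner is deleted, only other parties lose supporters. In both cases the winner stays the same. If $S$ is cohesive and $|S|>n/2$, the winner has more than $n/2$ supporters, so one of them lies in $S$. ∎

Our main result says that no rule can lower this threshold.

**Theorem 3.1.** *Let $f$ be support monotonic or abstention monotonic. For every $k\ge1$ and $\varepsilon>0$, there is an election with committee size $k$ and a cohesive group $S$ such that $|S|\ge(1/2-\varepsilon)n$ and $u_i(f(A))=0$ for all $i\in S$.*

The proof hides parties among decoys. Suppose that a party becomes indistinguishable from a huge number of other parties once we disregard some voters who do not approve it. By monotonicity, it can then receive only a tiny number of seats on average.

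We hide the common party of a large group in this way. Its decoys still represent most of the group, though slightly less of it. We therefore hide each decoy among further decoys, disregarding different voters each time. After enough levels, the only parties left to the rule represent almost nobody in the group.

### 3.1 Preliminaries

Fix $k$ and a rule $f$ as in Theorem 3.1. For a profile $A$ and a nonempty set $V\subseteq N$, we define the *view* $A^V$. If $f$ is support monotonic, replace every ballot outside $V$ by $P$. Otherwise, delete every ballot outside $V$.

To introduce symmetry, apply uniformly random permutations to the order of the ballots and to the names of the parties, run $f$, and undo the renaming. Let $\bar f(A)(p)$ be the expected number of seats of $p$. These numbers sum to $k$, and they are preserved by relabeling voters and parties. For $Q\subseteq P$, write $\bar f(A)(Q)=\sum_{p\in Q}\bar f(A)(p)$.

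**Lemma 3.1.** *If $N_p\subseteq V$, then $\bar f(A)(p)\le \bar f(A^V)(p)$.*

*Proof.* Process the voters $i\notin V$ one at a time. Each either adds the set $P\setminus A_i$, which contains $p$, or is deleted. Hence $p$ never loses a seat. This holds under every relabeling, so we may take expectations. In the case of deletion, note that a uniformly random order of $N$ induces a uniformly random order of $V$. ∎

A view retains the traces $N_p\cap V$ of all parties, and these could break the symmetries we need. The next lemma chooses the number of parties with each supporter set so that this does not happen, for all views simultaneously.

**Lemma 3.2.** *Let $\mathcal F$ be a family of subsets of $N$ that contains all singletons and is closed under taking subsets. There is a profile on $N$ with the following properties.*

1. *A nonempty group is cohesive if and only if it belongs to $\mathcal F$.*
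2. *Let $V\subseteq N$, and let $\pi$ be a permutation of $V$ such that $Y\in\mathcal F\iff\pi(Y)\in\mathcal F$ for all $Y\subseteq V$. Then there is a permutation $\rho$ of the parties with $N_{\rho(p)}\cap V=\pi(N_p\cap V)$ for all $p$.*

*Proof.* For nonempty $Y\subseteq N$, put $\nu(Y)=n^{n-|Y|}$ if $Y\in\mathcal F$, and $\nu(Y)=0$ otherwise. We create parties so that exactly $\nu(Y)$ of them satisfy $N_p\supseteq Y$.

Go through the nonempty sets $Y\in\mathcal F$ in order of decreasing size. When we reach $Y$, every existing party with $N_p\supseteq Y$ has a further supporter $i\notin Y$. The number of these parties is therefore at most
$$\sum_{i\notin Y}\nu(Y\cup\{i\})\le (n-|Y|)\,n^{n-|Y|-1}\le\nu(Y).$$
Add parties with $N_p=Y$ until the number equals $\nu(Y)$. No party added later has $N_p\supseteq Y$. Sets outside $\mathcal F$ have no common party, because $\mathcal F$ is closed under subsets. This proves the first property. All ballots are nonempty because $\mathcal F$ contains the singletons.

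By inclusion–exclusion, for nonempty $Y\subseteq V$ the number of parties with $N_p\cap V=Y$ is
$$\sum_{Y\subseteq Y'\subseteq V}(-1)^{|Y'\setminus Y|}\,\nu(Y').$$
Since $\nu(\pi(Y'))=\nu(Y')$, this number is the same for $Y$ and $\pi(Y)$. Let $\rho$ map the parties with trace $Y$ bijectively to those with trace $\pi(Y)$, and let it fix the parties with empty trace. ∎

In the situation of the second property, relabeling by $\pi$ and $\rho$ maps the view $A^V$ to itself. Hence
$$\bar f(A^V)(\rho(p))=\bar f(A^V)(p)\qquad\text{for all }p\in P. \tag{1}$$

### 3.2 No Rule Improves on the Majority Threshold

*Proof of Theorem 3.1.* Choose an integer $b\ge 2$ with $1/b\le\varepsilon$, and let $\theta=1-1/b$. Choose $D\ge1$ with $k\theta^D\le 1/b$. Define integers $w_1,\dots,w_D$ by
$$w_\ell=kD^2\,w_1\cdots w_{\ell-1},$$
where the empty product is $1$, and let $\Omega_\ell=[b]^{w_\ell}$.

**The voters.** The *target group* is
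$$B=[b-1]\times\Omega_1\times\dots\times\Omega_D .$$
We call the first component of a voter in $B$ her *tag*, and her component in $\Omega_\ell$ her *$\ell$-label*.

For every $\ell\in[D]$, there is also a separate *decoy group* $Z_\ell$. Its voters have only an $\ell$-label, and each element of $\Omega_\ell$ is the label of exactly
$$c_\ell=\frac{\theta^{\ell-1}|B|}{(b-1)\,|\Omega_\ell|}$$
of them. This is an integer because $b$ divides each of $|\Omega_1|,\dots,|\Omega_{\ell-1}|$.

Let $N=B\cup Z_1\cup\dots\cup Z_D$. Then
$$n=|B|+\sum_{\ell=1}^D\frac{\theta^{\ell-1}|B|}{b-1}<|B|+\frac{|B|}{\theta}\le\frac{2|B|}{\theta}. \tag{2}$$

**The parties.** For $j\in[w_\ell]$, a voter in $B\cup Z_\ell$ *passes test $(\ell,j)$* if the $j$th entry of her $\ell$-label differs from $b$. A *path* is a sequence $\sigma=(j_1,\dots,j_d)$ with $0\le d\le D$ and $j_\ell\in[w_\ell]$. For such a path, define
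$$
\begin{aligned}
T_\sigma&=\{i\in B: i\text{ passes }(\ell,j_\ell)\text{ for all }\ell\le d\},\\
R_\sigma&=\textstyle\bigcup_{\ell\le d}\{i\in Z_\ell: i\text{ passes }(\ell,j_\ell)\},\\
F_\sigma&=T_\sigma\cup R_\sigma .
\end{aligned}
$$
Thus $|T_\sigma|=\theta^d|B|$, and the empty path gives $F_\sigma=B$. Let $\mathcal F$ consist of all singletons and all subsets of the sets $F_\sigma$. Let $A$ be the profile given by Lemma 3.2. In this profile, $B$ is cohesive.

Call a party $p$ *heavy* if $|N_p\cap B|>\theta^D|B|$. The supporter set of a heavy party belongs to $\mathcal F$ and meets $B$, so it is contained in some $F_\sigma$. This path has length less than $D$, since $F_\sigma\cap B=T_\sigma$. We will show that all heavy parties together receive less than one seat under $\bar f(A)$.

**A symmetric view.** Fix $\ell\in[D]$ and a path $\sigma$ of length $\ell-1$. Put
$$M=T_\sigma\cup Z_\ell,\qquad V=R_\sigma\cup M .$$
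Extend the $\ell$-label of each voter in $M$ by a $0$th entry. For a voter in $T_\sigma$, this entry is her tag. For a voter in $Z_\ell$, it is $b$.

Membership in $T_\sigma$ depends on neither the tag nor the $\ell$-label. Consequently, every vector in $[b]^{\{0,\dots,w_\ell\}}$ is the extended label of exactly $c_\ell$ voters in $M$.

For $0\le j\le w_\ell$, let $H_j$ be the set of voters in $M$ whose $j$th entry differs from $b$. Then $H_0=T_\sigma$, and any $t\ge1$ of the sets $H_j$ have an intersection of size
$$\theta^t|M|=\theta^{t-1}|T_\sigma|\le\theta^{t-1}|B|. \tag{3}$$

We claim that for every $Y\subseteq V$,
$$Y\in\mathcal F\iff |Y|\le1\ \text{ or }\ Y\subseteq R_\sigma\cup H_j\text{ for some }j\in\{0,\dots,w_\ell\}. \tag{4}$$
For the direction from right to left, note that $R_\sigma\cup H_0=F_\sigma$, and $R_\sigma\cup H_j=F_{(\sigma,j)}$ for $j\ge1$.

Conversely, let $Y\subseteq V\cap F_\tau$ for some path $\tau$. If $\tau$ has length less than $\ell$, then $F_\tau$ avoids $Z_\ell$, so $Y\subseteq V\setminus Z_\ell=R_\sigma\cup H_0$. Otherwise, let $j$ be the $\ell$th entry of $\tau$. Every voter in $F_\tau\cap(B\cup Z_\ell)$ passes test $(\ell,j)$, so $Y\cap M\subseteq H_j$. This proves (4).

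For $j\in[w_\ell]$, let $\pi_j$ be a permutation of $V$ that fixes every voter in $R_\sigma$ and acts on $M$ by exchanging entries $0$ and $j$ of the extended labels. It exists because all extended labels are equally frequent. It exchanges $H_0$ with $H_j$ and preserves the other sets $H_{j'}$. By (4), Lemma 3.2 applies to $\pi_j$ and yields a permutation $\rho_j$ of the parties.

**Counting seats in the view.** For $0\le j\le w_\ell$, let
$$Q_j=\{p\in P: N_p\cap M\subseteq H_j\text{ and }|N_p\cap M|>\theta^D|B|\}.$$
The permutation $\rho_j$ maps $Q_0$ onto $Q_j$. By (1), all sets $Q_j$ therefore receive the same number of seats under $\bar f(A^V)$. By (3), no party belongs to more than $D$ of these sets. It follows that
$$(w_\ell+1)\,\bar f(A^V)(Q_0)=\sum_{j=0}^{w_\ell}\bar f(A^V)(Q_j)\le kD .$$

Every heavy party $p$ with $N_p\subseteq F_\sigma$ lies in $Q_0$ and satisfies $N_p\subseteq V$. By Lemma 3.1, these parties together receive at most $kD/(w_\ell+1)$ seats under $\bar f(A)$.

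**Conclusion.** There are $w_1\cdots w_{\ell-1}$ paths of length $\ell-1$. Summing over all paths of length less than $D$ gives
$$\sum_{p\text{ heavy}}\bar f(A)(p)\le\sum_{\ell=1}^D\frac{kD\,w_1\cdots w_{\ell-1}}{w_\ell+1}<\sum_{\ell=1}^D\frac1D=1 .$$
The left-hand side is the expectation of a nonnegative integer. Hence, for some relabeling of $A$, the rule $f$ gives no seat to any heavy party.

In that election, at most $k\theta^D|B|\le|B|/b$ voters of $B$ have positive utility. The remaining voters of $B$ form a cohesive group $S$ with $|S|\ge\theta|B|$. By (2),
$$\frac{|S|}{n}\ge\frac{\theta^2}{2}\ge\frac12-\frac1b\ge\frac12-\varepsilon. \qquad∎$$

Taking $k$ large shows that neither axiom is compatible with any constant-factor relaxation of EJR, whether the factor applies to the size of the group or to its utility.

**Remark 3.1.** The proof uses support monotonicity only for $G=P\setminus A_i$, and it never changes $k$. It also applies to randomized rules whose expected seat counts are monotonic. For those, the conclusion holds with positive probability.

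### 3.3 Restricting the Axiom to Winners Does Not Restore EJR

In the preceding proof, most added parties have no seat. One might hope that this is the only source of conflict. The next theorem shows that it is not, using elections in which EJR forces every party to hold a seat.

**Theorem 3.2.** *No rule satisfies EJR and support monotonicity for winners.*

*Proof.* Suppose that $f$ satisfies both. Let $t=2000$. The parties are the $m=\binom t2$ two-element subsets of $[t]$. Put $w=4m$. There are three kinds of voters:

- For each $x\in[t]$, a *bloc* of $2w$ voters approves all parties containing $x$.
- For each party, one *loyal* voter approves only that party.
- A group $J$ of $w$ voters casts a common ballot, which we will vary.

Let $k=n=(2t+1)w+m$, so that $q(S)=|S|$ for every group $S$. Because of the loyal voters, $f$ gives every party a seat, whatever the ballots in $J$ are.

Let $W_0$ be the outcome when $J$ approves all parties. Let $W$ be the outcome when $J$ approves a set $C$, to be chosen below. Letting the voters in $J$ add $P\setminus C$ one at a time, we obtain
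$$W(p)\le W_0(p)\qquad\text{for all }p\notin C. \tag{5}$$

Write $d_0(x)$ and $d(x)$ for the utility of a voter in bloc $x$ under $W_0$ and $W$. Each seat counts for two blocs, so both functions sum to $2k=4wt+2w+2m$.

Each bloc is cohesive, and so is the union of any two blocs. By EJR, all blocs have utility at least $2w$, and all but at most one have utility at least $4w$. Thus, under either committee,
$$\text{any }r\text{ blocs have total utility between }4wr-2w\text{ and }4wr+4w+2m. \tag{6}$$
The upper bound follows by applying the lower bound to the other $t-r$ blocs.

At least $t-1$ blocs satisfy $d_0(x)\ge4w$. Choose a set $X$ of $20$ of them uniformly at random, and let $\mu=\sum_{p\subseteq X}W_0(p)$. The expectation of $\mu$ is at most
$$\frac{20\cdot19}{(t-1)(t-2)}\,k\le\frac{380\cdot 4002}{1999\cdot1998}\,w<\frac w2 .$$
Fix $X$ with $\mu<w/2$, so that $\mu+2m<w$. Let $C$ consist of ten disjoint pairs that partition $X$, and put $\beta=\sum_{p\in C}W(p)$.

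We claim that $\beta\ge5w$. Suppose not. For each $p\in C$, the two blocs in $p$ together with $J$ form a cohesive group of $5w$ voters. The voters in $J$ have utility $\beta<5w$, so some $x\in p$ has $d(x)\ge5w$. By (5), $d(x)\le d_0(x)+W(p)$. Summing over these ten blocs and using (6) gives $50w\le44w+2m+\beta$. Hence $\beta\ge 6w-2m>5w$, a contradiction.

Now consider the parties that are not contained in $X$. They hold $k-\mu$ seats in $W_0$ and at most $k-\beta$ seats in $W$. By (5), none of them gains a seat, and each is approved by some bloc outside $X$. Blocs outside $X$ approve no other parties. Therefore
$$
\begin{aligned}
\sum_{x\notin X}d(x)&\le\sum_{x\notin X}d_0(x)-(\beta-\mu)\\
&\le(2k-80w)-5w+\mu\\
&=4w(t-20)-3w+2m+\mu\\
&<4w(t-20)-2w .
\end{aligned}
$$
This contradicts (6). ∎

## 4 Constructing Party Monotonic Rules via Majoritarian Portioning

We now turn to a voter who adds a single party. Here monotonicity is compatible with EJR.

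### 4.1 Preliminaries

Fix a tie-breaking order on $P$. *Majoritarian portioning* lists the parties in $m$ rounds. At the start, all voters are *active*. Round $j$ lists a not yet listed party $p_j$ with the largest number of active supporters. We break ties in favor of larger $|N_p|$, and then by the fixed order. The *share* $s(p_j)$ is the number of active supporters of $p_j$, and these voters then become inactive.

We call $p_1,\dots,p_m$ the *majoritarian order*. Shares are nonincreasing along this order and sum to $n$.

We need two properties of this method. The first is the key step in the EJR theorem of Brill et al. (2024). The second is the monotonicity of the method, in the form that we will use.

**Lemma 4.1.** *For every cohesive group $S$, some voter in $S$ approves a party $p$ with $s(p)\ge|S|$.*

*Proof.* Consider the first round $j$ in which a voter of $S$ becomes inactive. At the start of this round, a common party of $S$ is unlisted and has at least $|S|$ active supporters. Hence $s(p_j)\ge|S|$. ∎

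A *gain for $p$* is a change in which a voter adds $p$ to her ballot, or a new voter with ballot $\{p\}$ joins. We mark quantities after the change with a prime.

**Lemma 4.2.** *Suppose that $p$ is listed in round $j$. After a gain for $p$, it is listed in some round $j'\le j$, and the first $j'-1$ rounds list the same parties with the same shares as before. Moreover, $s'(p)/n'\ge s(p)/n$.*

*Proof.* As long as $p$ is unlisted and the two runs agree, every other party has the same active and total support in both runs. Party $p$ has at least as much of both as before. So the new run lists either $p$ or the same party as the old run, and it lists $p$ by round $j$.

Every supporter of $p$ who was active in round $j$ of the old run is active in round $j'$ of the new run. Thus $s'(p)\ge s(p)$. If a voter joined, she is active in round $j'$ too, and $(s(p)+1)/(n+1)\ge s(p)/n$. ∎

### 4.2 A Composed Rule That Fails Party Monotonicity

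Given vote counts $v(p)$, the *D'Hondt method* awards the seats to the $k$ largest quotients $v(p)/t$ with $p\in P$ and $t\ge1$. Brill et al. (2024) apply it to the majoritarian shares and obtain an EJR rule. Both ingredients are monotonic, but their composition is not.

**Example 4.1.** Let $k=3$ and consider the ballots
$$7\times\{p\},\quad 2\times\{x\},\quad 2\times\{x,y\},\quad 2\times\{x,z\},\quad 3\times\{y\},\quad 3\times\{z\}.$$
The shares of $(p,x,y,z)$ are $(7,6,3,3)$, and D'Hondt gives $p$ two seats. Now let the two voters with ballot $\{x\}$ add $p$. The shares become $(9,0,5,5)$, and $p$ receives one seat. Hence one of the two additions costs $p$ a seat. ∎

A gain for $p$ can rearrange the shares of all later parties and thereby strengthen their claims to the seats left over after rounding. To avoid this, we distribute the leftover seats so that the shares of later parties cannot affect $p$.

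### 4.3 A Party Monotonic Rule That Satisfies EJR

Call a party $p$ *dominated* if there is a party $r$ such that either $N_p\subsetneq N_r$, or $N_p=N_r$ and $r$ precedes $p$ in the fixed order. Let $a(p)=0$ if $p$ is dominated, and $a(p)=|N_p|$ otherwise.

By our tie-breaking, a dominated party is listed after every party that dominates it, so its share is $0$. Hence $s(p)\le a(p)$ for all $p$. Define
$$L(p)=\lfloor k\,s(p)/n\rfloor\quad\text{and}\quad U(p)=\lfloor k\,a(p)/n\rfloor ,$$
so that $L(p)\le U(p)$.

**Definition 4.1.** A *claim* is a pair $(p,t)$ with $a(p)>0$ and $t\in[k]$. It stands for the $t$th seat of $p$. The *tiered D'Hondt rule* ranks the claims in three consecutive tiers:

1. the claims with $t\le L(p)$;
2. the claims with $L(p)<t\le U(p)$;
3. the claims with $t>U(p)$.

Within each of the first two tiers, claims are ranked by increasing $t$, with ties broken by the majoritarian order. Within the third tier, they are ranked by decreasing $a(p)/t$, with ties broken by the fixed order. The rule grants the first $k$ claims.

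Some party has $a(p)>0$, so there are at least $k$ claims. The claims of each party appear in order of increasing $t$. Thus $p$ receives at least $t$ seats exactly when $(p,t)$ is granted.

**Theorem 4.1.** *The tiered D'Hondt rule satisfies EJR and party monotonicity, and it coincides with the D'Hondt method on party-choice elections. Moreover, a party $p$ never loses a seat when a new voter with ballot $\{p\}$ joins.*

*Proof.* Since $\sum_pL(p)\le k$, all first-tier claims are granted. For a cohesive group $S$, the party given by Lemma 4.1 therefore has at least $L(p)\ge q(S)$ seats. This proves EJR.

A claim $(p,t)$ lies in one of the first two tiers exactly when $a(p)/t\ge n/k$. In a party-choice election, $s(p)=a(p)=|N_p|$ for all $p$, so the second tier is empty. The rule then grants all quotients of value at least $n/k$ and continues in decreasing order. This is the D'Hondt method.

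For the two monotonicity statements, suppose that $p$ has $t\ge1$ seats, and consider a gain for $p$. Party $p$ was undominated and stays so, and every other dominated party stays dominated. Thus $a'(p)=a(p)+1$ and $a'(r)\le a(r)$ for $r\ne p$. Together with Lemma 4.2 and $n'\in\{n,n+1\}$, this gives
$$L'(p)\ge L(p),\qquad U'(p)\ge U(p),\qquad U'(r)\le U(r)\ \text{ for } r\neq p. \tag{7}$$

If $t\le L'(p)$, the claim $(p,t)$ is still granted. So assume that $t>L'(p)\ge L(p)$. For $r\ne p$, let $c(r)$ and $c'(r)$ be the numbers of claims of $r$ ranked ahead of $(p,t)$ before and after the gain. It suffices to show that $c'(r)\le c(r)$ for every $r\ne p$. We distinguish three cases.

**Case 1: $t>U'(p)$.** Then $(p,t)$ is in the third tier both before and after the gain. A claim $(r,h)$ of any tier precedes a third-tier claim $(p,t)$ exactly when $a(r)/h>a(p)/t$, or when equality holds and $r$ precedes $p$ in the fixed order. Since $a(p)$ increases and $a(r)$ does not, no claim overtakes $(p,t)$.

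**Case 2: $U(p)<t\le U'(p)$.** Then $(p,t)$ moves from the third tier to the second. By (7), $c'(r)\le U'(r)\le U(r)\le c(r)$.

**Case 3: $t\le U(p)$.** Then $(p,t)$ is in the second tier both times.

Suppose first that $r$ precedes $p$ in the new majoritarian order. By Lemma 4.2, it also preceded $p$ in the old order, and $L'(r)\le L(r)$. Hence
$$c'(r)=\max\{L'(r),\min\{U'(r),t\}\}\le\max\{L(r),\min\{U(r),t\}\}=c(r).$$

Suppose now that $r$ follows $p$ in the new order. Its share may have increased, but shares are nonincreasing along the order, so $L'(r)\le L'(p)\le t-1$. Hence
$$c'(r)=\min\{U'(r),t-1\}\le\min\{U(r),t-1\}\le c(r). \qquad∎$$

By construction, the rule is also anonymous and gives no seat to a dominated party.

### 4.4 Adding Committee Monotonicity

The tiers depend on $k$, so the construction above does not ensure committee monotonicity. We can obtain that axiom as well, at an additive loss in representation that does not depend on $k$.

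The *sequential ceiling rule* goes through the parties with positive share in majoritarian order. Write $s_j=s(p_j)$, and start with $k_0=k$ seats and $n_0=n$ voters. In step $j$, set
$$W(p_j)=\left\lceil\frac{k_{j-1}\,s_j}{n_{j-1}}\right\rceil,\qquad k_j=k_{j-1}-W(p_j),\qquad n_j=n_{j-1}-s_j .$$
The last of these parties receives all remaining seats. Parties with share $0$ receive none.

**Theorem 4.2.** *The sequential ceiling rule is party monotonic and committee monotonic. Every cohesive group $S$ contains a voter $i$ with*
$$u_i(W)\ge q(S)-1-\ln(n/|S|).$$

*Proof.* We have $k_j=\lfloor k_{j-1}n_j/n_{j-1}\rfloor$. Both $W(p_j)$ and $k_j$ are thus nondecreasing functions of $k_{j-1}$, and committee monotonicity follows by induction on $j$.

For $n_j>0$, put $\kappa_j=k_j/n_j$. Then $W(p_j)=\lceil\kappa_{j-1}s_j\rceil$, and
$$\kappa_{j-1}-1/n_j\le\kappa_j\le\kappa_{j-1}. \tag{8}$$

Suppose that a voter adds a party $p=p_j$ with positive share. By Lemma 4.2, $p$ is now listed in a round $j'\le j$, the earlier steps are unchanged, and $s'(p)\ge s_j$. By (8), it receives $\lceil\kappa_{j'-1}s'(p)\rceil\ge\lceil\kappa_{j-1}s_j\rceil$ seats. This proves party monotonicity.

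Finally, let $S$ be cohesive and let $p_j$ be the party given by Lemma 4.1. Since shares are nonincreasing, $j\le n/s_j\le n/|S|$, and $n_h\ge(j-h)s_j$ for all $h<j$. By (8),
$$W(p_j)\ge\frac{k s_j}{n}-\sum_{h=1}^{j-1}\frac{s_j}{n_h}\ge q(S)-\sum_{h=1}^{j-1}\frac1{j-h}\ge q(S)-1-\ln\frac n{|S|}. \qquad∎$$

## 5 Computational Aspects

Both rules are efficient even when the committee size is encoded in binary.

**Proposition 5.1.** *The tiered D'Hondt rule and the sequential ceiling rule can be computed in time polynomial in $n$, $m$, and $\log k$.*

*Proof.* The majoritarian order and the values $s,a,L,U$ can be computed within this time. The sequential ceiling rule then needs at most $m$ further steps.

For the tiered D'Hondt rule, suppose first that $\sum_pU(p)\ge k$. Let $W_t(p)=\max\{L(p),\min\{U(p),t\}\}$. By binary search, find the largest $t\in\{0,\dots,k\}$ with $\sum_pW_t(p)\le k$. Starting from $W_t$, give one more seat to each party with $L(p)\le t<U(p)$, in majoritarian order, until $k$ seats are filled.

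If $\sum_pU(p)<k$, start from $U$. At most $k-\sum_pL(p)<m$ seats remain, and we grant these third-tier claims one at a time. ∎

## 6 Discussion

In approval-based apportionment, a proportional rule can assure a voter that approving one more party will not hurt that party. It cannot give the same assurance for each member of an arbitrary set of added parties. With unrestricted numbers of voters and parties, that assurance already pushes the threshold for guaranteed representation up to one half.

Several questions remain open.

- **Committee monotonicity.** We do not know whether exact EJR is compatible with party monotonicity and committee monotonicity together. Any two of the three are compatible, by Theorems 4.1 and 4.2 and the result of Brill et al. (2024).
- **Small elections and small sets.** Our impossibility proofs use very many parties, and voters add large sets of them. It would be useful to know what can be achieved with few parties, or when a voter adds at most two parties at once.
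- **Candidate-approval elections.** The question of Sánchez-Fernández and Fisteus (2019) is still unresolved in that setting. Theorem 3.2 shows that a positive answer must rely on the voter adding only elected candidates, since adding the entire lists of elected parties already conflicts with EJR.
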